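# Worst-case acceleration by constant inertia for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 65K10, 90C25

**Keywords:** Split feasibility problem; Multiple output sets; Multi-step inertia; Acceleration; Lower bounds

## Abstract

We study whether inertial terms with constant coefficients accelerate CQ-type algorithms for split feasibility problems with $N\ge2$ output sets. Speed is measured by the worst-case linear rate over all starting points and all problems having operators of norm at most one and a global error bound with constant $\kappa$. Without inertia, the best rate is $1-\Theta(\kappa^{-2})$.

When the output set is selected by the largest residual, we prove that no two-step inertia improves this order. This holds for all constant choices of the coefficients, relaxation and step factor, with fixed or self-adaptive steps. It also holds for any fixed number of nonnegative inertial coefficients.

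When the sets are visited cyclically with a common constant step, the input set being counted among them, there is an exact threshold. The best rate with $k$ real inertial coefficients is $1-\Theta(\kappa^{-2})$ for $k\le N-2$ and $1-\Theta(\kappa^{-1})$ for $k\ge N-1$, with constants depending on $N$. For three sets, two-step inertia therefore gives a quadratic speed-up that one-step inertia cannot give. An anchored version of the accelerated method converges strongly on every consistent problem, without an error bound or an on-line rule.

## 1. Introduction

Consider real Hilbert spaces $H,H_1,\dots,H_N$, bounded linear operators $T_i:H\to H_i$, and nonempty closed convex sets $C\subset H$ and $Q_i\subset H_i$. The split feasibility problem with multiple output sets asks for a point

$$x^*\in\Gamma:=C\cap\bigcap_{i=1}^N T_i^{-1}(Q_i).\tag{1.1}$$

It was introduced by Reich et al. [1]. The case $N=1$ goes back to Censor and Elfving [2] and is usually solved by Byrne's CQ algorithm [3]. Reich et al. [4] made the iteration for (1.1) cheaper by correcting only the output sets with the largest residual, using a self-adaptive step. We call this selection the *maximal-residual rule*.

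Inertial extrapolation originates in the work of Polyak [5] and Nesterov [6]. Okeke et al. [7] added one inertial term to the method of [4]. Okeke, Okorie, Nwakpa and Mewomo [8] then used

$$y_n=x_n+\vartheta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\qquad \vartheta\ge0,\quad\beta\le0.\tag{1.2}$$

They proved weak convergence and reported faster performance in experiments, but gave no rate. Their motivation, shared by other work on two-step inertia [9], comes from examples in which one inertial term fails to help [10]. This leaves two questions. Does (1.2) accelerate the algorithm? Can a second inertial term give an order of convergence for (1.1) that one term cannot?

We answer both for the worst-case linear rate over all starting points and all problems with $\|T_i\|\le1$ and a global error bound with constant $\kappa$. The parameters are constant along a run, but may be tuned with knowledge of $\kappa$. For fixed $N\ge2$ and a fixed number $k$ of inertial terms, we obtain the following.

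| Selection rule | Inertial coefficients | Best rate | Result |
|---|---|---|---|
| Maximal residual | $k\le2$, any signs | $1-\Theta(\kappa^{-2})$ | Theorem 3.7 |
| Maximal residual | any $k$, nonnegative | $1-\Theta(\kappa^{-2})$ | Theorem 3.7 |
| Cyclic | $k\le N-2$, any signs | $1-\Theta(\kappa^{-2})$ | Theorem 4.7 |
| Cyclic | $k\ge N-1$, any signs | $1-\Theta(\kappa^{-1})$ | Theorem 4.7 |

In the cyclic rows, all sets share one step size, and an input set $C\ne H$ counts as one of the $N$ sets. Thus the answer to the first question is no. The answer to the second is yes, for three sets in cyclic order. In that case acceleration forces $(\vartheta,\beta)\to(0,1)$, so the useful sign of $\beta$ is opposite to the one in (1.2).

For one output set and a fixed step, constant one-step inertia does accelerate, as shown by Aujol et al. [11]. The order $\kappa^{-1}$ is also available for several sets if all of them are evaluated at the same point. With only an active gradient, it is attained by the bundle method of Lin and Zhang [12], which stores cuts and solves quadratic subproblems. The obstruction in Theorem 3.7 is therefore specific to inertia. For linear systems, Liu and Wright [13] accelerated row-action methods under random selection. Lu et al. [14] described the difficulty of doing so for purely greedy coordinate selection.

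The closest work to our lower bounds is that of Goujaud, Taylor and Dieuleveut [15], who proved that the heavy-ball method does not accelerate on smooth strongly convex functions. We borrow their strategy of showing that a tuning is either slow on linear problems or cycles around a regular polygon. Pasechnyuk-Vilensky and Takáč [16] explained such cycles through a half-step phase condition for one smooth function. Gürbüzbalaban et al. [17] designed momentum that compensates for gradient delays. The new ingredients here are an orbit on which the maximal-residual rule itself postpones one set for a prescribed time, a phase estimate uniform over all real coefficients, and an energy inequality for inertia of depth $N-1$.

Section 2 fixes the setting and collects the tools. Section 3 treats the maximal-residual rule, Section 4 the cyclic rule, and Section 5 strong convergence.

## 2. Preliminaries

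Throughout, $\Gamma\ne\emptyset$ and $\|T_i\|\le1$. The latter can be arranged by rescaling $T_i$ and $Q_i$. We write $d(x,S)$ for the distance to a set $S$, and regard $\mathbb C$ as the Euclidean plane. The functions

$$f_i(x)=\tfrac12d(T_ix,Q_i)^2,\qquad \nabla f_i(x)=T_i^*(I-P_{Q_i})T_ix,$$

are convex and have $1$-Lipschitz gradients.

**Definition 2.1.** For $\kappa\ge1$, problem (1.1) is *$\kappa$-regular* if

$$d(x,\Gamma)\le\kappa\max\{d(x,C),d(T_1x,Q_1),\dots,d(T_Nx,Q_N)\}\qquad\forall x\in H.$$

**Definition 2.2.** *Inertia of depth $k$* is the extrapolation

$$y_n=x_n+\sum_{j=1}^k\beta_j(x_{n+1-j}-x_{n-j}),\qquad \beta_j\in\mathbb R.\tag{2.1}$$

A *tuning* is a choice of all constant parameters of an algorithm. Its *worst-case rate* is

$$R(\kappa)=\sup\ \inf_{x^*\in\Gamma}\ \limsup_{n\to\infty}\|x_n-x^*\|^{1/n}.$$

The supremum is over all $\kappa$-regular problems with $N$ output sets and all runs from arbitrary starting points $x_{-k},\dots,x_0$.

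A nonconstant periodic run gives $R(\kappa)\ge1$. We associate with (2.1) the quantities

$$q(w)=1-\sum_{j=1}^k\beta_jw^j,\qquad \delta=q(1),\qquad p(w)=(1-w)q(w),\qquad p_t=(1-t)p+t.$$

Direct substitution shows that

$$x_n=w^{-n}\ \text{ for all }n\quad\Longrightarrow\quad y_n=(1-p(w))x_{n+1}.\tag{2.2}$$

**Lemma 2.3.** *Fix $i$. For $y\in H$, put $s=\nabla f_i(y)$, $x=y-s$ and $\varphi=f_i(y)-\frac12\|s\|^2$. Define $s',x',\varphi'$ from $y'$ in the same way. Then*

(i) $\varphi-\varphi'\le\langle s,x-x'\rangle$;

(ii) $f_i(z)\le\varphi+\frac12\|z-x\|^2$ *for all $z\in H$;*

(iii) $0\le\varphi\le\langle s,x-x^*\rangle$ *for all $x^*\in\Gamma$.*

**Proof.** Parts (i) and (ii) are rearrangements of the standard inequalities [6, Theorem 2.1.5]

$$\tfrac12\|s'-s\|^2\le f_i(y')-f_i(y)-\langle s,y'-y\rangle\le\tfrac12\|y'-y\|^2.$$

For (iii), take $z=x$ in (ii) and $y'=x^*$ in (i). □

The classical facts on polynomials used below can be found in [18].

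**Lemma 2.4.** *Let $t>0$, and suppose that $p_t$ has no zero in the closed unit disc. Then*

$$P(s)=(1+s)^{k+1}p_t\Big(\frac{1-s}{1+s}\Big)$$

*has degree $k+1$, has all its zeros in the open left half-plane, and satisfies*

$$P(0)=t,\qquad P(1)=2^{k+1},\qquad P'(0)=(k+1)t+2(1-t)\delta.$$

*Let $\psi(\nu)$ be the continuous argument of $P(\mathrm i\nu)$ for $\nu\ge0$, with $\psi(0)=0$. Then*

$$0\le\operatorname{Re}P(\mathrm i\nu)\le P(0)\ \text{ if }\psi(\nu)\le\tfrac\pi2,\qquad 0\le\operatorname{Im}P(\mathrm i\nu)\le P'(0)\nu\ \text{ if }\psi(\nu)\le\pi.$$

**Proof.** Write $p_t=\prod_{j=1}^{k+1}(1-\theta_jw)$ with $|\theta_j|<1$. Then $P(s)=\prod_j[(1-\theta_j)+(1+\theta_j)s]$, which gives the degree and the location of the zeros. The three values follow from the definition of $P$.

The function $\psi$ increases strictly to $(k+1)\pi/2$. Hence the real and imaginary parts of $P(\mathrm i\nu)$ have only real zeros (the Hermite–Biehler theorem). Being even and odd respectively, they equal $P(0)\prod_j(1-\nu^2/a_j^2)$ and $P'(0)\nu\prod_j(1-\nu^2/b_j^2)$ with $a_j,b_j>0$. Up to its first positive zero, each product has all its factors in $[0,1]$. □

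When we consider a sequence of tunings, we suppress its index. The symbols $\to$, $\sim$, $o$ and $O$ then refer to that sequence.

**Lemma 2.5.** *Let $\gamma>0$, $0<\mu\le1$ and $0\le R<1$. Suppose that, for every $t\in[\mu\gamma,\gamma]$, all complex solutions of*

$$x_{n+1}=(1-t)y_n\tag{2.3}$$

*satisfy $\limsup|x_n|^{1/n}\le R$. Then:*

(i) *None of these $p_t$ vanishes in $|w|<1/R$.*

(ii) *$\gamma\le2^{k+1}$ and $1-R\le2\sqrt\mu$.*

(iii) *Along a sequence of such data with $k$ fixed and $(1-R)/\mu\to\infty$, the $\beta_j$ are bounded and $\delta=o(\gamma)$. Every cluster point $(\beta_j^*)$ satisfies $\sum_j\beta_j^*=1$. If $k=2$, it also satisfies $-\frac12\le\beta_2^*\le1$.*

**Proof.** By (2.2), a zero $w$ of $p_t$ gives the solution $w^{-n}$ of (2.3). This proves (i). Thus $p_t=\prod_{j=1}^{k+1}(1-\theta_jw)$ with $|\theta_j|\le R$, and $\gamma=p_\gamma(1)\le2^{k+1}$.

Since $p_t$ is affine in $t$, part (i) shows that $p_{\mu\gamma}/p_\gamma$ omits $(-\infty,0]$ in $|w|<1/R$. Its principal square root has positive real part, and takes the values $1$ at $0$ and $\sqrt\mu$ at $1$. Harnack's inequality gives the classical bound $\sqrt\mu\ge(1-R)/(1+R)$. This proves (ii).

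For (iii), take $t=\mu\gamma\to0$. The coefficients of $p_t$ are bounded, hence so are the $\beta_j$. Moreover,

$$\frac{(1-t)|\delta|}{t}=\Big|\frac{p_t'(1)}{p_t(1)}\Big|=\Big|\sum_j\frac{\theta_j}{1-\theta_j}\Big|\le\frac{k+1}{1-R}.$$

Therefore $\delta=o(\gamma)$, and in particular $\delta\to0$.

If $k=2$, take instead $t=\gamma(\mu+|\delta|/\gamma)^{1/2}$. Eventually $t\in[\mu\gamma,\gamma]$, and we have $t\to0$ and $\delta=o(t)$. The polynomial of Lemma 2.4 is

$$\sum_{j=0}^3c_js^j=t(1+s)^3+2(1-t)s\big[\delta+2(1+\beta_2)s+(1+\beta_1-\beta_2)s^2\big].$$

The Routh–Hurwitz conditions give $c_3>0$ and $c_1c_2>c_0c_3$. As $c_1/c_0\to3$, their limits are $\beta_2^*\le1$ and $12(1+\beta_2^*)\ge4(1-\beta_2^*)$. □

**Lemma 2.6** ([19]). *Let $L_n\ge0$ satisfy $L_n\le(1-a_n)L_{n-1}+a_nb_n$, where $a_n\in(0,1)$ and $\sum a_n=\infty$. Suppose that $\limsup_j b_{n_j}\le0$ along every subsequence with $\liminf_j(L_{n_j}-L_{n_j-1})\ge0$. Then $L_n\to0$.*

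## 3. Non-acceleration result for the maximal-residual rule

**Assumption 3.1.** We have $N\ge2$, $\rho>0$ and $\chi>0$. Either $k\le2$, or $\beta_j\ge0$ for all $j$.

**Algorithm 3.2.** Inertial maximal-residual CQ algorithm

**Step 0:** Choose $x_{-k},\dots,x_0\in H$ and set $n=0$.

**Step 1:** Compute $y_n$ by (2.1) and $d_n=\max_i d(T_iy_n,Q_i)$. Let $g_n$ be any convex combination of the vectors $\nabla f_i(y_n)$ over the maximizing indices.

**Step 2:** Compute

$$x_{n+1}=(1-\rho)y_n+\rho P_C(y_n-\gamma_ng_n).$$

Here $\gamma_n$ is either the fixed step $\chi$ or the self-adaptive step $\chi d_n^2/\|g_n\|^2$, taken as $0$ if $g_n=0$. Increase $n$ by one and return to Step 1.

**Remark 3.3.** With $k=2$ and the self-adaptive step, this is Algorithm 3.3 of [8] with $\chi_n\equiv\chi$ and no restriction on $(\vartheta,\beta)$.

In this section, $\gamma=\rho\chi$. For $0<\sigma\le1$ and a closed convex set $\Pi\subset\mathbb C$ containing $0$, define the *test problem* by $H=H_i=\mathbb C^2$, $T_i=I$, and

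$$C=\mathbb C\times\{0\},\qquad Q_1=\{(\sqrt{1-\sigma^2}\,z,\sigma z):z\in\mathbb C\},\qquad Q_2=\Pi\times\mathbb C,$$

with $Q_i=H$ for $i>2$. We identify $C$ with $\mathbb C$.

**Lemma 3.4.** *The test problem has $\Gamma=\{0\}$ and is $(3/\sigma)$-regular. For either step rule, a run started in $C$ stays in $C$ and satisfies*

$$x_{n+1}=\begin{cases}(1-\gamma\sigma^2)y_n,&\text{if }\sigma|y_n|>d(y_n,\Pi),\\ y_n-\gamma(y_n-P_\Pi y_n),&\text{if }\sigma|y_n|<d(y_n,\Pi).\end{cases}\tag{3.1}$$

*For $\Pi=\mathbb C$, the run is (2.3) with $t=\gamma\sigma^2$.*

**Proof.** For $x=(z,z')$, we have $d(x,C)=|z'|$ and $d(x,Q_1)=|\sigma z-\sqrt{1-\sigma^2}\,z'|$. If both are at most $r$, then $\|x\|\le2r/\sigma+r\le3r/\sigma$.

For $y\in C$, we have $d(y,Q_1)=\sigma|y|$ and $P_C(y-P_{Q_1}y)=\sigma^2y$. If the maximizing index is unique, then $\|g_n\|=d_n$, so $\gamma_n=\chi$ under both rules. This gives (3.1). For $\Pi=\mathbb C$, the only remaining case is $y_n=0$, and then $x_{n+1}=0$. □

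We shall construct an orbit that bounces around a polygon $\Pi$. The set $Q_1$ exerts almost no force, but it has the larger residual except once every $\tau$ iterations. The next lemma describes the limiting shape of one bounce.

Call $q_*(w)=1-\sum_j\beta_j^*w^j$ *critical* if $q_*(1)=0$ and one of the following holds:

(a) all $\beta_j^*$ are nonnegative;

(b) $q_*(w)=(1-w)(1-\theta w)$ with $0<\theta\le\frac12$.

Put $p_*=(1-w)q_*$ and $m=\sum_jj\beta_j^*>0$, and define $a\in\mathbb R$ by

$$p_*(e^{-s})=ms^2-mas^3+O(s^4).\tag{3.2}$$

For an integer $\tau\ge2$, write

$$[F]_n=\frac1\tau\sum_{w^\tau=1,\ w\ne1}F(w)w^{-n}.$$

**Lemma 3.5.** *If $q_*$ is critical, there is $\tau\ge2$ such that $p_*$ vanishes at no $\tau$-th root of unity other than $1$, and the real numbers $b_n^*=[1-1/p_*]_n$ satisfy*

$$Z_n:=b_n^*-b_0^*-\frac{n^2+2an}{2m\tau}<0\qquad\forall n\in\mathbb Z\setminus\{0\}.$$

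**Proof.** Write $1/p_*=\sum_{j\ge0}h_jw^j$. The $h_j$ are the partial sums of the coefficients of $1/q_*$. We first show that

$$h_j\ge\frac{j+1}{2m}.\tag{3.3}$$

In case (b), those coefficients are at least $1$, and $m=1-\theta\ge\frac12$. In case (a), they are nonnegative, so $h_j$ is positive and nondecreasing. The polynomial $q_*/(1-w)$ then has nonnegative coefficients with sum $m$, and its product with $1/p_*$ is $(1-w)^{-2}$. Hence $mh_j\ge j+1$.

Let $\ell=\gcd\{j:\beta_j^*\ne0\}$. Then $q_*(w)=\tilde q(w^\ell)$, where the only zero of $\tilde q$ in the closed unit disc is $1$, and $\tilde q'(1)=-m/\ell$. Therefore $h_j-(\ell/m)\lfloor j/\ell\rfloor$ converges geometrically, and we may write

$$h_j=\frac{j+a'}m+r_j,\qquad r_j=r_j^0+r_j^1,\qquad r_j^0=\frac1m\Big(\frac{\ell-1}2-(j\bmod\ell)\Big),$$

with $r_j^1$ decaying geometrically. Equivalently,

$$\frac1{p_*(w)}=\frac1m\Big(\frac w{(1-w)^2}+\frac{a'}{1-w}\Big)+E(w),\qquad E(w)=\sum_{j\ge0}r_jw^j.\tag{3.4}$$

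Since $r^0$ has mean zero, the poles of $E$ in the closed disc are $\ell$-th roots of unity other than $1$. Comparison with (3.2) gives $a'=a$.

Take $\tau\equiv-1\pmod\ell$. Then $\tau$ and $\ell$ are coprime, which proves the assertion on zeros. Define the Abel sums

$$\Sigma_n=\lim_{\lambda\uparrow1}\sum_{l\ge0}r_{n+l\tau}\lambda^l=\Sigma_n^0+\Sigma_n^1,\qquad n\ge0,$$

so that $\Sigma_n=r_n+\Sigma_{n+\tau}$. The sequence $\Sigma^0$ is $\ell$-periodic, and $\Sigma_n^0-\Sigma_{n-1}^0=r_n^0$. The numbers $r_0^0,\dots,r_{\ell-1}^0$ decrease and sum to zero, so their partial sums are nonnegative. Thus $\Sigma_n^0$ is smallest when $n\equiv-1\equiv\tau\pmod\ell$. Consequently,

$$\Sigma_\tau-\Sigma_n\le c(\xi^\tau+\xi^n)\qquad\forall n\ge0,\tag{3.5}$$

with $c>0$ and $\xi\in(0,1)$ independent of $\tau$.

Now let $1\le n<\tau$. We have $[1]_n=-1/\tau$ and $[1]_0=1-1/\tau$. Taking first and second differences in $n$, and using periodicity, gives

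$$\Big[\frac1{1-w}\Big]_n-\Big[\frac1{1-w}\Big]_0=-\frac n\tau,\qquad \Big[\frac w{(1-w)^2}\Big]_n-\Big[\frac w{(1-w)^2}\Big]_0=\frac{n(\tau-n)}{2\tau}.$$

Averaging the series of $E$ over the $\tau$-th roots of unity gives $[E]_n-[E]_0=\Sigma_n-\Sigma_0$. Since $\Sigma_0=1-a/m+\Sigma_\tau$, we obtain from (3.4)

$$Z_n=-\frac n{2m}-\frac am+\Sigma_\tau-\Sigma_n=\frac n{2m}-h_n+\Sigma_\tau-\Sigma_{\tau+n}.\tag{3.6}$$

For every integer $j$, the periodicity of $b^*$ gives

$$Z_{j+\tau}-Z_j=-\frac{2(j+a)+\tau}{2m}.\tag{3.7}$$

Combining (3.6) at $\tau-n$ with (3.7) at $j=-n$, we find

$$Z_{-n}=-\frac n{2m}+\Sigma_\tau-\Sigma_{\tau-n}.$$

By (3.3) and (3.5),

$$Z_n\le-\frac1{2m}+2c\xi^\tau,\qquad Z_{-n}\le-\frac n{2m}+2c\xi^{\tau-n}.$$

For large $\tau$, both bounds are negative for all $1\le n<\tau$. If also $\tau>2|a|$, then (3.7) gives $Z_{j+\tau}<Z_j$ for $j\ge0$ and $Z_{j-\tau}<Z_j$ for $j\le0$. Since $Z_0=0$, the proof is complete. □

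**Lemma 3.6.** *Consider a sequence of tunings of fixed depth with $\gamma$ bounded and $q\to q_*$, where $q_*$ is critical. Let $\varepsilon\to0$ be positive numbers with $\delta=o(\gamma\varepsilon)$. Then, eventually, there are $\sigma\in[\varepsilon/2,2\varepsilon]$ and a regular polygon $\Pi$ centred at $0$ for which (3.1) has a nonconstant periodic orbit without ties.*

**Proof.** Fix $\tau$ from Lemma 3.5. Choose integers $K\to\infty$ so that $\omega=2\pi/(\tau K)$ satisfies $m\tau\omega^2\sim\gamma\varepsilon$. Put $t=\gamma\sigma^2$. All estimates below are uniform in $\sigma\in[\varepsilon/2,2\varepsilon]$. We have

$$\delta=o(\omega^2),\qquad t=o(\omega^2),\qquad \omega^2=o(\gamma).$$

The Taylor coefficients of $p(e^{-s})$ are real and converge to those in (3.2), and the linear coefficient is $\delta$. Hence

$$\operatorname{Re}p(e^{-\mathrm i\omega})=-(m+o(1))\omega^2,\qquad \operatorname{Im}p(e^{-\mathrm i\omega})=(ma+o(1))\omega^3.\tag{3.8}$$

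The same estimates hold for $p_t$.

*Step 1: a forced orbit.* Let $u_n=e^{\mathrm i\omega n}$ if $\tau\mid n$, and $u_n=0$ otherwise. Define

$$x_{n+1}=-\frac\gamma\tau\sum_{w^\tau=1}\frac{(we^{-\mathrm i\omega})^{-n}}{p_t(we^{-\mathrm i\omega})}.$$

The denominators are eventually nonzero, by Lemma 3.5 and (3.8). By (2.2),

$$x_{n+1}=(1-t)y_n-\gamma u_n.\tag{3.9}$$

Also $x_{n+\tau}=e^{2\pi\mathrm i/K}x_n$, so the orbit has period $\tau K$. Separating the term $w=1$, we can write

$$y_n=e^{\mathrm i\omega n}(A+\gamma b_n),\qquad A=-\frac\gamma\tau\,\frac{1-p(e^{-\mathrm i\omega})}{p_t(e^{-\mathrm i\omega})},$$

where $b_n$ is $\tau$-periodic and $b_n\to b_n^*$. By (3.8),

$$|A|\sim\frac{\gamma}{m\tau\omega^2}\sim\frac1\varepsilon,\qquad \arg A=(a+o(1))\omega.$$

In particular, the orbit is nonconstant. Put $g=1+\sigma^2y_0$. Then $|g|\to1$ and $\arg g=o(\omega)$, and (3.9) gives $x_1=y_0-\gamma g$.

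*Step 2: supporting lines.* Put $e_l=e^{2\pi\mathrm il/K}g/|g|$ and $Y_n=\langle e_0,y_n-y_0\rangle$. With $\alpha=\arg A-\arg g=(a+o(1))\omega$, we have

$$Y_n=|A|\big(\cos(\omega n+\alpha)-\cos\alpha\big)+\gamma\langle e_0,e^{\mathrm i\omega n}b_n-b_0\rangle.$$

For each fixed $n$, it follows that $Y_n/\gamma\to Z_n$. For $|\omega n|\le\pi$, the inequality $1-\cos(\omega n)\ge2\omega^2n^2/\pi^2$ gives

$$Y_n/\gamma\le-c_1n^2+c_2(|n|+1),$$

with fixed $c_1,c_2>0$. Use this bound for large $|n|$, and Lemma 3.5 for the finitely many remaining values. We obtain a fixed $\eta>0$ such that, eventually,

$$Y_n\le-\eta\gamma n^2\qquad(0<|n|\le\tau K/2).\tag{3.10}$$

Decrease $\eta$ so that $\eta\gamma\le\frac12$.

*Step 3: the polygon.* Put $c=\langle e_0,y_0\rangle-|g|>0$ and

$$\Pi=\{z:\langle e_l,z\rangle\le c\ \text{ for all }l\}.$$

This is a regular $K$-gon with inradius $c$. By rotation, $\langle e_l,y_n\rangle-c=|g|+Y_{n-l\tau}$.

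The point $y_0-g$ is the projection of $y_0$ onto the half-plane with normal $e_0$. For $0<|l|\le K/2$,

$$\langle e_l,y_0-g\rangle-c=Y_{-l\tau}+|g|(1-\cos\omega l\tau)\le(l\tau)^2\big(-\eta\gamma+|g|\omega^2/2\big)<0.$$

Hence $P_\Pi y_0=y_0-g$. By symmetry, $y_n-P_\Pi y_n=e^{\mathrm i\omega n}g$ whenever $\tau\mid n$.

If $\tau\nmid n$, then (3.10) gives $y_n\in\big(1+(|g|-\eta\gamma)/c\big)\Pi$. As the circumradius of $\Pi$ is $c/\cos(\pi/K)$, radial contraction gives

$$d(y_n,\Pi)\le\frac{|g|-\eta\gamma}{\cos(\pi/K)}=|g|-\eta\gamma+o(\gamma).\tag{3.11}$$

*Step 4: the choice of $\sigma$.* The quantities $A$ and $g$ depend continuously on $\sigma$. At the endpoints of $[\varepsilon/2,2\varepsilon]$, the number $\sigma|A|$ tends to $\frac12$ and to $2$. The intermediate value theorem provides $\sigma$ with $\sigma|A|=|g|-\eta\gamma/2$. Then, uniformly in $n$,

$$\sigma|y_n|=|g|-\eta\gamma/2+o(\gamma).$$

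This is less than $d(y_n,\Pi)=|g|$ when $\tau\mid n$. By (3.11), it exceeds $d(y_n,\Pi)$ when $\tau\nmid n$. Thus (3.9) is exactly (3.1). □

**Theorem 3.7.** *For every $k$ there is a constant $M_k$ such that every tuning of Algorithm 3.2 satisfying Assumption 3.1, with either step rule, has*

$$R(\kappa)\ge1-\frac{M_k}{\kappa^2}\qquad\forall\kappa\ge1.$$

*The tuning without inertia and with $\rho=\chi=1$ has $R(\kappa)\le1-1/(2\kappa^2)$.*

**Proof.** By adding zero coefficients, we may assume $k\ge2$. If the first assertion fails, there is a sequence of tunings and values of $\kappa$ with $\kappa^2(1-R(\kappa))\to\infty$. In particular, $\kappa\to\infty$ and $R(\kappa)<1$.

By Lemma 3.4 with $\Pi=\mathbb C$, Lemma 2.5 applies with $\mu=9/\kappa^2$. Hence $\gamma$ is bounded, $\delta=o(\gamma)$, and along a subsequence $q\to q_*$ with $q_*(1)=0$.

This limit is critical. That is clear for nonnegative coefficients. For $k=2$, Lemma 2.5(iii) gives case (a) if $\beta_2^*\ge0$, and case (b) with $\theta=-\beta_2^*$ otherwise.

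Apply Lemma 3.6 with $\varepsilon=(\kappa^{-1}+|\delta|/\gamma)^{1/2}$. Since $\kappa\varepsilon\to\infty$, the resulting test problem is eventually $\kappa$-regular. Its periodic orbit contradicts $R(\kappa)<1$.

For the second assertion, $y_n=x_n\in C$ for $n\ge1$. For $x^*\in\Gamma$, the projection inequality gives $\langle g_n,x_n-x^*\rangle\ge d_n^2$, and $\|g_n\|\le d_n$. Under either step rule,

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-d_n^2.$$

Thus $d(x_{n+1},\Gamma)^2\le(1-\kappa^{-2})d(x_n,\Gamma)^2$, and all later iterates lie within $2d(x_n,\Gamma)$ of $x_n$. The claim follows. □

**Remark 3.8.** The lower bound uses only identity operators in $\mathbb R^4$, polyhedral sets and a unique solution. It does not depend on tie-breaking. On these problems the self-adaptive step is constant, so the failure is not caused by the step rule.

## 4. Acceleration result for the cyclic rule

**Assumption 4.1.** We have $N\ge2$ and $C=H$.

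An input constraint is included by listing it as an output set with the identity operator. In this section, $R(\kappa)$ refers to problems satisfying Assumption 4.1. Let $i(n)\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$.

**Algorithm 4.2.** Inertial cyclic CQ algorithm

**Step 0:** Choose $\gamma>0$ and $x_{-k},\dots,x_0\in H$, and set $n=0$.

**Step 1:** Compute $y_n$ by (2.1) and

$$x_{n+1}=y_n-\gamma\nabla f_{i(n+1)}(y_n).$$

Increase $n$ by one and repeat Step 1.

The tuning that accelerates has a single nonzero inertial coefficient:

$$k=N-1,\qquad\gamma=1,\qquad y_n=x_n+\beta(x_{n+1-k}-x_{n-k}),\qquad \beta=1-\delta\in[0,1).\tag{4.1}$$

For use in Section 5, we allow a perturbation $e_n\in H$, which is zero in Algorithm 4.2. For $n\ge1$, put

$$\tilde y_n=y_{n-1}+e_n,\quad s_n=\nabla f_{i(n)}(\tilde y_n),\quad x_n=\tilde y_n-s_n,\quad \varphi_n=f_{i(n)}(\tilde y_n)-\tfrac12\|s_n\|^2.$$

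Write $v_n=x_n-x_{n-1}$ and $D_n=\varphi_n+\frac12\|v_n\|^2$. Given $x^*\in\Gamma$, define for $n\ge N$

$$z_n=x_n-\beta x_{n-k}-\delta x^*,\qquad W_n=x_n-\beta x_{n-N}-\delta x^*,\qquad S_n=\sum_{j=0}^{N-1}D_{n-j},$$

$$V_n=\tfrac12\|z_n\|^2+\beta\sum_{j=0}^{N-1}\varphi_{n-j}+\frac{\beta^2}2\sum_{j=0}^{k-1}\|v_{n-j}\|^2.$$

The sequence $z_n$ plays the role of the auxiliary sequence in Nesterov's method [6].

**Lemma 4.3.** *Under Assumption 4.1 and (4.1), for $n>N$,*

$$V_n\le V_{n-1}-\delta D_n+\langle e_n,W_n\rangle,\tag{4.2}$$

$$\max_if_i(x_n)\le kS_n.\tag{4.3}$$

**Proof.** Steps $n$ and $n-N$ use the same set. Add Lemma 2.3(i) with weight $\beta$ to Lemma 2.3(iii) with weight $\delta$. This gives

$$\varphi_n-\beta\varphi_{n-N}\le\langle s_n,W_n\rangle.$$

By (4.1),

$$e_n-s_n=v_n-\beta v_{n-k}=z_n-z_{n-1}.$$

Because $N=k+1$, we also have $W_n=z_{n-1}+v_n=z_n+\beta v_{n-k}$. Averaging these two expressions for $W_n$ yields

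$$\langle e_n-s_n,W_n\rangle=\tfrac12\big(\|z_n\|^2-\|z_{n-1}\|^2\big)+\tfrac12\big(\|v_n\|^2-\beta^2\|v_{n-k}\|^2\big).$$

Hence

$$V_n-V_{n-1}\le-\delta\varphi_n-\tfrac12(1-\beta^2)\|v_n\|^2+\langle e_n,W_n\rangle.$$

Since $1-\beta^2\ge\delta$, (4.2) follows.

Given $i$, choose $l\in\{n-k,\dots,n\}$ with $i(l)=i$. Lemma 2.3(ii) and the Cauchy–Schwarz inequality give $f_i(x_n)\le\varphi_l+\frac12\|x_n-x_l\|^2\le kS_n$. □

**Theorem 4.4.** *Suppose that Assumption 4.1 holds and the problem is $\kappa$-regular. Put*

$$\zeta=\frac{\delta}{2N(1+\delta^2\kappa^2)}.$$

*Algorithm 4.2 with the tuning (4.1) converges to a point of $\Gamma$, and $R(\kappa)\le1-2\zeta/(5N)$. If $x_{-k}=\dots=x_0$, then*

$$d(x_{jN},\Gamma)^2\le\frac{24N\kappa^2}{\delta}(1+\zeta)^{2-j}d(x_0,\Gamma)^2\qquad\forall j\ge2.\tag{4.4}$$

*In particular, with equal starting points and $\beta=1-1/\kappa$, the distance to $\Gamma$ is reduced by a factor $\epsilon\in(0,1)$ in $O(N^2\kappa\log(N\kappa/\epsilon))$ iterations.*

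**Proof.** Let $V_n^*$ be the infimum of $V_n$ over $x^*\in\Gamma$. Summing (4.2) gives

$$V_n^*+\delta S_n\le V_{n-N}^*\qquad(n\ge2N).\tag{4.5}$$

By (4.3), $d(x_n,\Gamma)^2\le2k\kappa^2S_n$. Moreover, $z_n=\delta(x_n-x^*)+\beta(x_n-x_{n-k})$ and $\|x_n-x_{n-k}\|^2\le2kS_n$. Therefore

$$V_n^*\le(2k\delta^2\kappa^2+2k+1)S_n\le\delta S_n/\zeta.$$

Together with (4.5), this gives $(1+\zeta)V_n^*\le V_{n-N}^*$.

It follows from (4.5) that $S_n$, and hence $\|v_n\|^2$, is $O((1+\zeta)^{-n/N})$. Thus $x_n$ converges with rate at most $(1+\zeta)^{-1/(2N)}$. This is at most $1-2\zeta/(5N)$, because $\zeta\le1/8$. The limit lies in $\Gamma$ by (4.3).

For equal starting points, take $x^*=P_\Gamma x_0$ and $r=\|x_0-x^*\|$. Lemma 2.3(iii) gives

$$\varphi_n+\tfrac12\|s_n\|^2\le\tfrac12\|y_{n-1}-x^*\|^2-\tfrac12\|x_n-x^*\|^2.$$

The first $k$ steps have no inertia. Hence $\sum_{n=1}^kD_n\le r^2/2$, and $\|x_n-x^*\|\le r$ for $n\le k$. Then $\|y_k-x^*\|\le2r$, so $\varphi_N\le2r^2$ and $\|v_N\|,\|z_N\|\le3r$. Consequently $V_N\le12r^2$.

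By (4.5), $\delta S_{jN}\le12(1+\zeta)^{2-j}r^2$, which proves (4.4). For $\delta=1/\kappa$, we have $\zeta=1/(4N\kappa)$. □

We next show that the depth $N-1$ cannot be reduced. The following lemma adapts the polygon cycles of [15] to several sets.

**Lemma 4.5.** *Let $K\ge3$ be an integer, $\omega=2\pi/(NK)$, $B=-p(e^{-\mathrm i\omega})/\gamma$ and $\alpha=|\arg B|$. Suppose that*

$$0<|B|<\cos\alpha,\qquad \alpha\le\frac{N\omega}2(\cos\alpha-|B|).\tag{4.6}$$

*Then Algorithm 4.2 has a nonconstant periodic orbit on a $2$-regular problem in $\mathbb C$ with all $T_i=I$.*

**Proof.** The number $\Lambda=1/B-1+\gamma$ has positive real part, and

$$|\arg\Lambda|\le\frac{\sin\alpha}{\cos\alpha-|B|}\le\frac\pi K.$$

Put $x_n=e^{\mathrm i\omega n}$ and $r_n=Bx_{n+1}$. By (2.2), $x_{n+1}=y_n-\gamma r_n$ and $y_n-r_n=\Lambda r_n$. Define

$$Q_i=\operatorname{conv}\{\Lambda r_n:i(n+1)=i\}.$$

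Each $Q_i$ is a regular $K$-gon centred at $0$, with circumradius $b=|\Lambda B|$. Its normal cone at a vertex has half-angle $\pi/K$ about the radial direction. Hence $P_{Q_{i(n+1)}}y_n=y_n-r_n$, and $(x_n)$ is a run.

Each $Q_i$ contains the disc of radius $b/2$ about $0$. If $r=\max_id(x,Q_i)$, then $x'=x/(1+2r/b)$ belongs to every $Q_i$. Moreover, $|x-x'|=(2r/b)|x'|\le2r$. The problem is therefore $2$-regular. □

**Lemma 4.6.** *Let $k=N-2$. Along any sequence as in Lemma 2.5(iii), condition (4.6) eventually holds for some $K\ge3$.*

**Proof.** Put $t=\mu\gamma$, and let $P$ and $\psi$ be as in Lemma 2.4. Then $P$ has degree $N-1$, and

$$P(0)=o(\gamma),\qquad P'(0)=o(\gamma),\qquad P(1)=2^{N-1}\ge\gamma.$$

Put $\bar\nu=1/(2N^3)$. All norms on polynomials of degree at most $N-1$ are equivalent. Hence there is $\eta\in(0,1/(4N)]$, depending only on $N$, such that

$$\max_{0\le\nu\le\bar\nu}|P(\mathrm i\nu)|>\eta\gamma.$$

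Let $\nu_0\in(0,\bar\nu]$ be the first point with $|P(\mathrm i\nu_0)|=\eta\gamma$. Set

$$K=\Big\lceil\frac{\pi}{N\arctan\nu_0}\Big\rceil\ge3,\qquad \omega=\frac{2\pi}{NK},\qquad \nu=\tan\frac\omega2.$$

Then $0\le\nu_0-\nu\le N\nu_0^2$. Markov's inequality bounds the derivative of $P(\mathrm i\,\cdot)$ on $[-\nu_0,\nu_0]$ by $N^2\eta\gamma/\nu_0$. Therefore

$$|P(\mathrm i\nu)|\ge(1-N^3\nu_0)\eta\gamma\ge\eta\gamma/2.$$

If $\psi(\nu)\le\pi/2$, Lemma 2.4 would give $|P(\mathrm i\nu)|=o(\gamma)$, which is impossible. If $\pi/2<\psi(\nu)\le\pi$, the same lemma gives

$$\sin\psi(\nu)\le\frac{2P'(0)\nu}{\eta\gamma}=o(\omega).$$

In all cases, eventually $\psi(\nu)\ge\pi-\omega/8$.

Now $p_t(e^{-\mathrm i\omega})=P(\mathrm i\nu)/(1+\mathrm i\nu)^{N-1}$. The continuous argument of $p_t$ along the arc from $1$ to $e^{-\mathrm i\omega}$ therefore ends at

$$\psi(\nu)-(N-1)\frac\omega2\ge\pi-\Big(N-\frac34\Big)\frac\omega2.$$

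This argument cannot reach $\pi$ on the arc. Otherwise $p_t(w)=-b$ at some point of the arc, with $0<b\le\eta\gamma$. Then $p_{t'}(w)=0$ for $t'=(t+b)/(1+b)\in[t,\gamma]$, contrary to Lemma 2.5(i). Hence

$$\big|\arg\big(-p_t(e^{-\mathrm i\omega})\big)\big|\le\Big(N-\frac34\Big)\frac\omega2\le\frac1{2N^2}.$$

Finally,

$$B=\frac{t-p_t(e^{-\mathrm i\omega})}{(1-t)\gamma}.$$

Adding the positive number $t$ does not increase the absolute value of the argument. Thus $\alpha\le(N-\frac34)\omega/2$, and eventually $0<|B|\le2\eta$. It follows that

$$\cos\alpha-|B|\ge1-\frac1{8N^4}-\frac1{2N}\ge1-\frac3{4N},$$

which proves (4.6). □

**Theorem 4.7.** *Under Assumption 4.1, let $R_k^*(\kappa)$ be the infimum of the worst-case rate of Algorithm 4.2 over all $\gamma>0$ and $\beta_1,\dots,\beta_k\in\mathbb R$. There is a constant $M_N'$ such that, for all $\kappa\ge1$,*

$$\frac1{10N^2\kappa^2}\le1-R_k^*(\kappa)\le\frac{M_N'}{\kappa^2}\qquad\text{if }k\le N-2,$$

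$$\frac1{10N^2\kappa}\le1-R_k^*(\kappa)\le\frac2\kappa\qquad\text{if }k\ge N-1.$$

**Proof.** The left-hand inequalities follow from Theorem 4.4 with $\beta=0$ and $\beta=1-1/\kappa$, respectively.

For $\sigma\in[1/\kappa,1]$, the problem on $\mathbb C^2$ with $T_i=\operatorname{diag}(\sigma,1)$ and $Q_i=\{0\}$ is $\kappa$-regular. In its first coordinate, Algorithm 4.2 is (2.3) with $t=\gamma\sigma^2$. Thus Lemma 2.5 applies with $\mu=\kappa^{-2}$ whenever $R(\kappa)<1$. Part (ii) gives $1-R(\kappa)\le2/\kappa$.

For the remaining inequality, we may assume $k=N-2$ by adding zero coefficients. If it fails, there is a sequence of tunings with $\kappa^2(1-R(\kappa))\to\infty$. Lemmas 4.5 and 4.6 then give a periodic orbit on a $2$-regular problem. This contradicts $R(\kappa)<1$. □

**Corollary 4.8.** *Let $N=3$ and $k=2$. Every sequence of tunings of Algorithm 4.2 with $\kappa^2(1-R(\kappa))\to\infty$ satisfies $(\beta_1,\beta_2)\to(0,1)$. In particular, tunings with $\beta_2\le0$ do not accelerate.*

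**Proof.** By Lemma 2.5(iii), the coefficients are bounded, and every cluster point has

$$p_*=(1-w)^2(1+\beta_2^*w),\qquad -\tfrac12\le\beta_2^*\le1.$$

Suppose that $\beta_2^*<1$. In (3.2) we then have $a=1+\beta_2^*/(1+\beta_2^*)\in[0,\frac32)$. Along the corresponding subsequence, choose $K\to\infty$ so that $\omega=2\pi/(3K)$ satisfies $\delta=o(\omega^2)$ and $\omega^2=o(\gamma)$.

The expansion (3.8) gives $0<|B|\to0$ and $\alpha=(a+o(1))\omega$. Hence (4.6) eventually holds, and Lemma 4.5 gives a contradiction. □

## 5. Strong convergence result

We now drop the error bound and anchor the method (4.1).

**Assumption 5.1.** We have $0\le\beta<1$, $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Algorithm 5.2.** Anchored inertial cyclic CQ algorithm

**Step 0:** Put $k=N-1$. Choose $u,x_{-k},\dots,x_0\in H$ and set $n=1$.

**Step 1:** Compute $y_{n-1}$ by (4.1), and then

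$$\tilde y_n=\alpha_nu+(1-\alpha_n)y_{n-1},\qquad x_n=\tilde y_n-\nabla f_{i(n)}(\tilde y_n).$$

Increase $n$ by one and repeat Step 1.

**Remark 5.3.** The coefficient $\beta$ is constant and may be arbitrarily close to $1$. No on-line rule ties it to the iterates. Removing that rule was also an aim of [8]. As printed, however, Assumption 4.1(a) there requires $(3\vartheta-1-6\tau)/3<\beta\le0$ with $\vartheta>0$ and $\tau<-1$, which no $\beta$ satisfies.

**Theorem 5.4.** *Under Assumptions 4.1 and 5.1, the sequence generated by Algorithm 5.2 converges strongly to $P_\Gamma u$.*

**Proof.** Apply Lemma 4.3 with $x^*=P_\Gamma u$ and $e_n=\alpha_n(u-y_{n-1})$. Put

$$L_n=V_n+\frac\delta{N+1}\sum_{j=0}^{N-1}(N-j)D_{n-j},\qquad \Delta_n=\sum_{j=0}^ND_{n-j}.$$

Then (4.2) becomes

$$L_n\le L_{n-1}-\frac\delta{N+1}\Delta_n+\langle e_n,W_n\rangle.$$

Let $\xi_n=y_{n-1}-x^*$ and $G_n=\|\xi_n\|^2+\Delta_n$. The vector $W_n-\delta\xi_n$ is a fixed linear combination of $v_n,\dots,v_{n-k}$, and $z_{n-1}=W_n-v_n$. Hence there is $c\ge1$, independent of $n$, such that

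$$\|W_n-\delta\xi_n\|^2\le c\Delta_n,\qquad \|W_n\|^2\le cG_n,\qquad L_{n-1}\le cG_n.$$

Young's inequality gives

$$-\langle\xi_n,W_n\rangle\le-\frac\delta2\|\xi_n\|^2+\frac c{2\delta}\Delta_n.$$

Since $\alpha_n\to0$, for large $n$ and $c_1=\delta/(2N+2)$ we obtain

$$L_n\le L_{n-1}-c_1\Delta_n-\frac\delta2\alpha_nG_n+\alpha_n\langle u-x^*,W_n\rangle.\tag{5.1}$$

Also $\langle u-x^*,W_n\rangle\le\delta G_n/4+c_2$, where $c_2=c\|u-x^*\|^2/\delta$. Therefore

$$L_n\le\Big(1-\frac{\delta\alpha_n}{4c}\Big)L_{n-1}+c_2\alpha_n-c_1\Delta_n.\tag{5.2}$$

Thus $L_n$ is bounded. So are $z_n$ and $v_n$, and hence $x_n$, because

$$\delta(x_n-x^*)=z_n-\beta(x_n-x_{n-k}).\tag{5.3}$$

Suppose that $\liminf_j(L_{n_j}-L_{n_j-1})\ge0$. By (5.2), $\Delta_{n_j}\to0$. By (4.3) and the weak lower semicontinuity of the $f_i$, every weak cluster point of $(x_{n_j})$ lies in $\Gamma$. Moreover, $W_{n_j}-\delta(x_{n_j}-x^*)\to0$. The characterization of $P_\Gamma u$ gives

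$$\limsup_j\langle u-x^*,W_{n_j}\rangle\le0.$$

Lemma 2.6 applies to (5.1) with $a_n=\delta\alpha_n/(2c)$ and yields $L_n\to0$. Hence $z_n\to0$ and $v_n\to0$, and (5.3) shows that $x_n\to x^*$. □

## 6. Conclusion

For $N\ge2$ output sets, the worst-case effect of constant inertia under a global error bound depends on how the sets are selected. With the maximal-residual rule, neither two-step inertia nor a fixed number of nonnegative inertial terms improves the order $\kappa^{-2}$. In cyclic order, $N-1$ inertial steps are necessary and sufficient for the order $\kappa^{-1}$. The accelerating inertia is also compatible with strong convergence without an on-line rule.

The lower bounds concern constant parameters and arbitrary starting points, and the constants $M_k$ and $M_N'$ are not explicit. We have not settled the maximal-residual rule for depth $k\ge3$ when some coefficients are negative.

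## References

[1] Reich S, Truong MT, Mai TNH. The split feasibility problem with multiple output sets in Hilbert spaces. Optim Lett 2020;14:2335–53.

[2] Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 1994;8:221–39.

[3] Byrne C. Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 2002;18:441–53.

[4] Reich S, Tuyen TM, Ha MTN. An optimization approach to solving the split feasibility problem in Hilbert spaces. J Global Optim 2021;79:837–52.

[5] Polyak BT. Some methods of speeding up the convergence of iteration methods. USSR Comput Math Math Phys 1964;4:1–17.

[6] Nesterov Y. Introductory lectures on convex optimization. Boston: Kluwer; 2004.

[7] Okeke CC, Jolaoso LO, Shehu Y. Inertial accelerated algorithms for solving split feasibility with multiple output sets in Hilbert spaces. Int J Nonlinear Sci Numer Simul 2021. doi:10.1515/ijnsns-2021-0116.

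[8] Okeke CC, Okorie KO, Nwakpa CE, Mewomo OT. Two-step inertial accelerated algorithms for solving split feasibility problem with multiple output sets. Commun Nonlinear Sci Numer Simul 2025;141:108461.

[9] Iyiola OS, Shehu Y. Convergence results of two-step inertial proximal point algorithm. Appl Numer Math 2022;182:57–75.

[10] Poon C, Liang J. Trajectory of alternating direction method of multipliers and adaptive acceleration. In: Advances in neural information processing systems. 2019.

[11] Aujol J-F, Dossal C, Labarrière H, Rondepierre A. Heavy ball momentum for non-strongly convex optimization. 2024, arXiv:2403.06930.

[12] Lin Z, Zhang Z. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. 2026, arXiv:2601.14680.

[13] Liu J, Wright SJ. An accelerated randomized Kaczmarz algorithm. 2013, arXiv:1310.2887.

[14] Lu H, Freund RM, Mirrokni V. Accelerating greedy coordinate descent methods. 2018, arXiv:1806.02476.

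[15] Goujaud B, Taylor A, Dieuleveut A. Provable non-accelerations of the heavy-ball method. 2023, arXiv:2307.11291.

[16] Pasechnyuk-Vilensky D, Takáč M. Exact (non-)accelerations of heavy-ball discretizations. 2026, arXiv:2611.13584.

[17] Gürbüzbalaban M, Rafi MH, Aybat NS, Bajwa WU. DREAM: Delay-resistant acceleration with momentum. 2026, arXiv:2610.37444.

[18] Rahman QI, Schmeisser G. Analytic theory of polynomials. Oxford: Oxford University Press; 2002.

[19] Saejung S, Yotkaew P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal 2012;75:742–50.
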